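\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\hN}{{\widehat N}}

\title{Pseudo-time POD as a Regularization Method for Linear Operator Equations:
Oracle Inequalities and a Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-time Proper Orthogonal Decomposition (POD) builds a reduced basis for an
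ill-posed equation from an evolution driven by the noisy measurement itself.
This paper proves that truncating this basis regularizes the equation, with no
penalty term. The snapshots are backward Euler states and difference quotients,
the reduced model is a Galerkin projection, the noise level is known, and the
time step resolves the optimal regularization scale. For operators defined by
bounded coercive forms, symmetric or not, an explicit truncation rule satisfies
an oracle inequality for every source. It attains the optimal order under
bounded noise for all H\"older source conditions. Through the normal equations,
this extends to every bounded injective operator between Hilbert spaces. For
Gaussian white noise and symmetric operators with the eigenvalue growth of a
second-order elliptic problem in dimension $d$, we determine the exact rates.
The penalty-free method is minimax optimal for $d=1$, loses a logarithmic factor
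for $d=2$, and loses a power of the sample size for $d\ge3$, however the number
of modes is chosen. Driving the evolution by the back-projected measurement
restores minimax optimality exactly for $d<6$.
\end{abstract}

\section{Introduction}

Inverse source problems, deblurring and many other identification tasks lead to
a linear operator equation
\begin{equation}\label{eq:model}
 m=\R f+e,
\end{equation}
in which $f$ is unknown, $m$ is measured and $e$ is noise. The inverse
$\A=\R^{-1}$ is unbounded, so a solver has to regularize \cite{EHN}. The
discretized problem is usually large, which makes model reduction attractive.

Proper Orthogonal Decomposition (POD) extracts a reduced basis from snapshots of
an evolution \cite{KV}. In an inverse problem the natural snapshots depend on
the unknown. Zhang and Zhang \cite{ZZ} avoided this for parabolic problems by
driving the evolution with the measurement, and the idea was carried over to
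fractional equations in \cite{CLZ}. Wei, Xiong, Zhang and Zhang \cite{WXZZ}
brought it to the stationary equation \eqref{eq:model}. They solve
\begin{equation}\label{eq:flow}
 \widetilde u_t+\A\widetilde u=m\quad\text{on }(0,T),\qquad \widetilde u(0)=0,
\end{equation}
compute the POD of the states and difference quotients, and minimize a Tikhonov
functional in the POD space. About ten modes recover complicated sources in
their experiments.

The role of noise in this method is not explained by these works. The same noise
enters the right-hand side, the basis and the reduced operator, and the POD
orders the modes by energy, so a leading mode may oscillate rapidly. The
estimates of \cite{WXZZ} concern the state. They assume exact data and a source
with finitely many eigencomponents, and they contain the uncontrolled norm of
the POD stiffness matrix. In \cite{ZZ} the data are first denoised and a penalty
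is then added. The resulting rate for the source holds in $H^{-1}$ and involves
the POD tail.

Regularization by projection is classical for spaces fixed in advance
\cite{Natterer,MP}, and it has been studied for spaces learned from training
pairs \cite{AKS}. For spaces generated by the noisy data, the basic result is
Nemirovskii's theorem on conjugate gradients \cite{Nem}. It has versions for
random noise \cite{BM,HR} and for rational Krylov spaces \cite{Grimm,Kind}.
Those proofs rest on orthogonal residual polynomials. A truncated POD space is
in general not a Krylov space, and they do not apply to it.

In this paper we show that the POD truncation is itself a regularization method.
Let $(\lambda_k,\psi_k)$ be the POD eigenpairs. The computable number
\[
 \Theta_N=\sum_{k\le N}\frac{(m,\psi_k)^2}{\lambda_k}
\]
turns out to act as the cut-off frequency of the first $N$ modes. We also allow
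the forcing $\R^{p-1}m$ in \eqref{eq:flow}, where $p=1$ is the method of
\cite{WXZZ}. With a known noise level, a Galerkin reduced model and no penalty,
we obtain the following results.
\begin{enumerate}
\item A truncation rule based only on $\lambda_k$ and $\Theta_k$ matches, up to
a constant, the best bias-plus-noise bound of iterated regularization of any
order, for each individual source (Theorems~\ref{thm:main} and~\ref{thm:gauss}).
The comparison covers all scales between a constant and the inverse time step.
The operator may be nonsymmetric if the noise is bounded, and the noise may be
rough if the operator is symmetric.
\item For bounded noise and small enough time steps, the order is optimal for
all H\"older source conditions. For $p=1$ the discrepancy principle has the same
property (Theorem~\ref{thm:elliptic}). General equations of the first kind are
covered through the normal equations (Theorem~\ref{thm:fredholm}).
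\item Suppose that the noise is white, $\A$ is symmetric with eigenvalues of
order $j^{2/d}$, and the time step is small enough. Then the method is minimax
optimal if and only if $d<4p-2$, and we find its exact rate in every dimension
(Theorem~\ref{thm:critical}).
\end{enumerate}

Our starting point is a Lyapunov identity. For a self-adjoint operator and
derivative snapshots on an infinite horizon, it says that the POD stiffness
matrix is a weighted Cauchy matrix with trace $\Theta_N/2$. This structure is
known from balanced realizations \cite{Moore,Ober} and from the spectral theory
of Hankel operators \cite{PT}. We derive from it direct and inverse inequalities
for the data-dependent spaces. The use of Steklov means and dyadic summation to
exploit such inequalities is classical in approximation theory \cite{DL}.

Section~\ref{sec:abstract} develops the abstract theory.
Section~\ref{sec:appl} applies it to elliptic inverse source problems and to
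Fredholm equations. Section~\ref{sec:critical} determines the critical
dimension, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Linear Operator Equation with Noisy Data}\label{sec:abstract}

Let $X$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm
$\|\cdot\|$.

\begin{assumption}\label{ass}
$V$ is a dense subspace of $X$, and $a$ is a bilinear form on $V$ such that
$\|v\|_V=a(v,v)^{1/2}$ is a complete norm. There are $\mu_1>0$ and $K\ge1$ with
\[
 \|v\|_V^2\ge\mu_1\|v\|^2,\qquad |a(x,v)|\le K\|x\|_V\|v\|_V\qquad(x,v\in V).
\]
\end{assumption}

This assumption is in force throughout. We identify $V\subset X\subset V'$,
define $\A:V\to V'$ by $\langle\A x,v\rangle=a(x,v)$, and put $\R=\A^{-1}$.
Every bounded, injective, positive self-adjoint $\R$ arises in this way, with
$V=\operatorname{Ran}\R^{1/2}$ and $K=1$. Since $\A$ and $\R$ are accretive, the
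operators
\[
 (I+\A/Z)^{-1}\qquad\text{and}\qquad \T_Z=(I+Z\R)^{-1}=\A(Z+\A)^{-1}
\]
are contractions on $X$ for $Z>0$.

Fix integers $p,J\ge1$, and let $m$ be given by \eqref{eq:model} with $f\in X$.
The integer $J$ appears only in the analysis. We measure the source by
\[
 \B(Z)=\|\T_Z^Jf\|,
\]
the bias of $J$ times iterated Lavrentiev regularization with parameter $1/Z$.
The identity $(I+Z\R)\T_{Z/t}=tI-(t-1)\T_{Z/t}$, valid for all $t>0$, gives
\begin{equation}\label{eq:doubling}
 \B(Z)\le\B(Z/t)\le(2t)^J\B(Z)\qquad(t\ge1).
\end{equation}
Moreover, $\B(Z)\to0$ as $Z\to\infty$ for every $f\in X$. The bound
$\|\R\T_Z\|\le1/Z$ and the moment inequality
$\|\R^\theta x\|\le C\|x\|^{1-\theta}\|\R x\|^\theta$, $0<\theta<1$
(see \cite{Haase}), yield
\begin{equation}\label{eq:source}
 \B(Z)\le C_s\rho Z^{-s}\qquad\text{if } f=\R^sf^\circ,\quad
 \|f^\circ\|\le\rho,\quad 0<s\le J.
\end{equation}

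We work in one of two settings. Each comes with a propagated noise $\N(Z)$ and a
norm for residuals.
\begin{itemize}
\item[(A)] \emph{Bounded noise.} Here $e\in X$, and
\[
 \N(Z)=Z\|e\|,\qquad \|x\|_{-Z}=Z^{-1/2}\|x\|.
\]
\item[(B)] \emph{Rough noise.} Here $a$ is symmetric, $e$ lies in the completion
of $X$ under $\|\R^{p-1/2}\cdot\|$, and
\[
 \N(Z)=\|\A(I+\A/Z)^{-p-1/2}e\|,\qquad \|x\|_{-Z}=\|(Z+\A)^{-1/2}x\|.
\]
\end{itemize}
In both settings $\N$ is nondecreasing, and the contractions above are also
contractions for $\|\cdot\|_{-Z}$. With $\|v\|_Z^2=Z\|v\|^2+\|v\|_V^2$ we have
$|\langle x,v\rangle|\le\|x\|_{-Z}\|v\|_Z$. Since $\T_Z\R=(Z+\A)^{-1}$,
\begin{equation}\label{eq:basic}
 \|\T_Z^{J+p}\R^pf\|_{-Z}\le Z^{-p-1/2}\B(Z),\qquad
 \|\T_Z^{p}\R^{p-1}e\|_{-Z}\le Z^{-p-1/2}\N(Z).
\end{equation}
Unless stated otherwise, $C$ denotes a constant that depends only on
$p,J,K,\mu_1$ and the horizon $T$. It never depends on the data, the time step
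or the dimension of $X$.

\subsection{Pseudo-Time Scheme}

The forcing is
\[
 b=\R^{p-1}m=\R^pf+\R^{p-1}e\in V'.
\]
With $\tau=T/M$, the backward Euler states $u_i$ and difference quotients $y_i$
are given by
\begin{equation}\label{eq:scheme}
 u_0=0,\qquad y_i=\frac{u_i-u_{i-1}}{\tau},\qquad y_i+\A u_i=b\qquad(1\le i\le M).
\end{equation}
Set $y_0=b$. Then $\tau\A y_i=y_{i-1}-y_i$, so $y_i=E^ib$ with
$E=(I+\tau\A)^{-1}$. The snapshots $u_i,y_i$, $1\le i\le M$, span a
finite-dimensional space $\Y\subset V$. Their correlation operator is
\[
 Gx=\tau\sum_{i=1}^M\big[(y_i,x)\,y_i+(u_i,x)\,u_i\big].
\]
The normalization in \cite{WXZZ} differs by a scalar factor, which does not
affect the modes. We write $\bar u=\tau\sum_{i=1}^Mu_i$ and $w=b+\bar u$.

\begin{lemma}\label{lem:lyap}
There is a symmetric bilinear form $D$ on $V$ with $D(x,x)\ge(\bar u,x)^2$ such
that
\begin{equation}\label{eq:lyap}
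 a(Gx,v)+a(Gv,x)=\langle w,x\rangle\langle w,v\rangle-D(x,v)\qquad(x,v\in V).
\end{equation}
\end{lemma}
\begin{proof}
Define $D$ by \eqref{eq:lyap}. Put $\eta_i=\langle y_i,x\rangle$ and
$\zeta_i=(u_i,x)$. By \eqref{eq:scheme},
\[
 a(Gx,x)=-\sum_{i=1}^M\eta_i(\eta_i-\eta_{i-1})
 -\sum_{i=1}^M\zeta_i(\zeta_i-\zeta_{i-1})+(\bar u,x)\langle b,x\rangle .
\]
We have $2\eta_i(\eta_i-\eta_{i-1})\ge\eta_i^2-\eta_{i-1}^2$, and likewise for
$\zeta_i$. Since $\eta_0=\langle b,x\rangle$ and $\zeta_0=0$, summation gives
\[
 2a(Gx,x)\le\langle b,x\rangle^2+2(\bar u,x)\langle b,x\rangle
 =\langle w,x\rangle^2-(\bar u,x)^2. \qedhere
\]
\end{proof}

\subsection{The POD Basis Functions and Their Frequencies}

Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the positive eigenvalues of $G$. The
POD modes $\psi_k$ are corresponding orthonormal eigenvectors, and they form a
basis of $\Y$. For $0\le N\le\dim\Y$ put
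\[
 V_N=\operatorname{span}\{\psi_1,\dots,\psi_N\},\qquad
 P_Nx=\sum_{k\le N}\langle x,\psi_k\rangle\psi_k,\qquad
 b_k=\langle b,\psi_k\rangle,\qquad \Theta_N=\sum_{k\le N}\frac{b_k^2}{\lambda_k}.
\]
The Galerkin operator $\A_N:V_N\to V_N$ is defined by $(\A_Nx,v)=a(x,v)$ for
$v\in V_N$. The \emph{penalty-free reconstruction} is
\begin{equation}\label{eq:fN}
 f_N=\A_N^{\,p}P_Nb,\qquad f_0=0.
\end{equation}
For $p=1$ and $m\in X$, it minimizes the reduced misfit $\|\A_N^{-1}x-m\|$ over
$x\in V_N$. This is the reduced Tikhonov problem of \cite{WXZZ,ZZ} with
regularization parameter zero. For $p=2$ and symmetric $a$, it solves the
reduced normal equation $\A_N^{-2}x=P_N\R m$.

On $\Y$ we use the norm $\|h\|_\Y^2=\sum_k(h,\psi_k)^2/\lambda_k$. The vectors
$\sqrt{\tau/\lambda_k}\,\big((y_i,\psi_k),(u_i,\psi_k)\big)_{i=1}^M$ are
orthonormal in $\mathbb R^{2M}$. Bessel's inequality therefore gives, for real
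$t_i,t_i'$,
\begin{equation}\label{eq:bessel}
 \Big\|\tau\sum_{i=1}^M(t_iy_i+t_i'u_i)\Big\|_\Y^2\le\tau\sum_{i=1}^M(t_i^2+t_i'^2).
\end{equation}
In particular $\|\bar u\|_\Y^2\le T$. The next theorem bounds every entry of the
POD stiffness matrix.

\begin{theorem}\label{thm:stiff}
Let $c_0=(2+T/\mu_1)^2$ and $c_1=(K+2)c_0$. For all $j$ and $k$,
\begin{gather}
 2\lambda_k\|\psi_k\|_V^2+D(\psi_k,\psi_k)=\langle w,\psi_k\rangle^2\le c_0b_k^2,
 \label{eq:diag}\\
 |a(\psi_k,\psi_j)|\le c_1|b_j|\,|b_k|/\lambda_k. \label{eq:entry}
\end{gather}
Consequently,
\begin{equation}\label{eq:inverse}
 \|v\|_V^2\le c_0\Theta_N\|v\|^2\quad(v\in V_N),\qquad \|\A_N\|\le c_1\Theta_N .
\end{equation}
\end{theorem}
\begin{proof}
The equality in \eqref{eq:diag} is \eqref{eq:lyap} with $x=v=\psi_k$. Put
$\bar u_k=(\bar u,\psi_k)$. Since $D(\psi_k,\psi_k)\ge\bar u_k^2$ and
$\bar u_k^2\le T\lambda_k$, it implies
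\[
 2\mu_1\bar u_k^2/T\le2\mu_1\lambda_k\le b_k^2+2|b_k|\,|\bar u_k| .
\]
Hence $b_k\ne0$ and $|\bar u_k|\le(T/\mu_1+\frac12)|b_k|$, which proves
\eqref{eq:diag}.

If $\lambda_k\le\lambda_j$, then \eqref{eq:diag} gives
\[
 \lambda_k|a(\psi_k,\psi_j)|\le K\sqrt{\lambda_k\lambda_j}\,\|\psi_k\|_V\|\psi_j\|_V
 \le Kc_0|b_jb_k|.
\]
If $\lambda_k>\lambda_j$, the same bound holds for $\lambda_j|a(\psi_j,\psi_k)|$.
By \eqref{eq:lyap}, \eqref{eq:diag} and the Cauchy--Schwarz inequality for $D$,
\[
 |\lambda_ka(\psi_k,\psi_j)+\lambda_ja(\psi_j,\psi_k)|\le2c_0|b_jb_k| .
\]
This proves \eqref{eq:entry} in both cases. Finally, for $v\in V_N$ we have
$\|v\|_V\le\|v\|(\sum_{k\le N}\|\psi_k\|_V^2)^{1/2}$, and \eqref{eq:inverse}
follows from \eqref{eq:diag}.
\end{proof}

Adding modes changes the reduced operator, and hence all coefficients of the
reconstruction. The change is nevertheless controlled by the added data
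coefficients alone.

\begin{lemma}\label{lem:incr}
For $0\le N\le N'\le\dim\Y$,
\[
 \|f_{N'}-f_N\|\le(p+1)(c_1\Theta_{N'})^p\Big(\sum_{N<k\le N'}b_k^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $L=c_1\Theta_{N'}$ and $S=(\sum_{N<k\le N'}b_k^2)^{1/2}$. Let
$x_i=\A_{N'}^iP_{N'}b$ and $z_i=\A_N^iP_Nb$. By \eqref{eq:entry} and induction,
$|(x_i,\psi_j)|\le L^i|b_j|$ for all $j$, so $\|(I-P_N)x_i\|\le L^iS$. Since
\[
 x_{i+1}-z_{i+1}=(I-P_N)x_{i+1}+P_N\A_{N'}(x_i-z_i),
\]
we get $\|x_{i+1}-z_{i+1}\|\le L^{i+1}S+L\|x_i-z_i\|$. As $\|x_0-z_0\|=S$, the
claim follows.
\end{proof}

Any well-conditioned approximation of $b$ by snapshots bounds the frequency of
the leading modes.

\begin{lemma}\label{lem:freq}
Let $g\in\Y$ and $\|b-g\|_{-Z}\le\eta$. If $\lambda_N\ge4c_0\eta^2$, then
$\Theta_N^{1/2}\le2\|g\|_\Y+Z^{1/2}$.
\end{lemma}
\begin{proof}
Let $v=\sum_{k\le N}(b_k/\lambda_k)\psi_k$, so that
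$\|v\|^2\le\Theta_N/\lambda_N$. By \eqref{eq:inverse},
\[
 \Theta_N=(g,v)+\langle b-g,v\rangle\le\|g\|_\Y\Theta_N^{1/2}
 +\eta\big(Z^{1/2}+(c_0\Theta_N)^{1/2}\big)(\Theta_N/\lambda_N)^{1/2}.
\]
Thus $\Theta_N^{1/2}\le\|g\|_\Y+\frac12Z^{1/2}+\frac12\Theta_N^{1/2}$.
\end{proof}

\subsection{Convergence of the Penalty-Free POD Method}

We first construct two approximations of $b$ from time averages of the
snapshots. They are not computed by the method. The explicit constants in part
(i) do not depend on $J$, and this is why the truncation rule will not saturate.

\begin{lemma}\label{lem:filter}
There is $Z_1\ge1$, depending only on $p,J,T$, such that the following holds for
$Z_1\le Z\le1/\tau$.
\begin{itemize}
\item[(i)] There is $g\in\Y$ with $\|g\|_\Y\le2^{p+2}Z^{1/2}$ and
\[
 Z^{p+1/2}\|b-g\|_{-Z}\le3\cdot4^p\,\N(Z)+C\B(Z).
\]
\item[(ii)] There is $g$ with $\A^ig\in\Y$ and $\|\A^ig\|_\Y\le2^{J+2p}Z^{i+1/2}$
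for $0\le i\le p$, and
\[
 Z^{p+1/2}\|b-g\|_{-Z}+\|\A^pg-f\|\le C\big(\B(Z)+\N(Z)\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
For a polynomial $\pi$ in $E$, let $|\pi|$ be the sum of the moduli of its
coefficients. This quantity is submultiplicative and bounds the operator norm of
$\pi$ for both $\|\cdot\|$ and $\|\cdot\|_{-Z}$. Put
$Q_\ell=\ell^{-1}\sum_{i=1}^\ell E^i$. From $\tau\A E=I-E$ we obtain
\begin{equation}\label{eq:Q}
 \A Q_\ell=\frac{I-E^\ell}{\ell\tau},\qquad
 (I-Q_\ell)\R=\frac{\tau}{\ell}\sum_{i=1}^\ell\sum_{j=1}^iE^j .
\end{equation}
These are polynomials, with $|\A Q_\ell|\le2/(\ell\tau)$ and
$|(I-Q_\ell)\R|\le\ell\tau$. Hence
\begin{equation}\label{eq:U}
 I-Q_\ell=U_\ell\T_Z,\qquad U_\ell=(I-Q_\ell)(I+Z\R),\qquad |U_\ell|\le2+Z\ell\tau .
\end{equation}
Applying \eqref{eq:bessel} to each $E^jQ_\ell b$ gives
\begin{equation}\label{eq:piQ}
 \pi Q_\ell b\in\Y,\qquad\|\pi Q_\ell b\|_\Y\le|\pi|(\ell\tau)^{-1/2}
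 \qquad\text{if }\deg\pi+\ell\le M.
\end{equation}
Now take $\ell=\lceil1/(Z\tau)\rceil$, so that $1\le Z\ell\tau\le2$. Put
$q=J+p$, $Q=Q_\ell$ and $Q'=Q_{4^q\ell}$. All polynomials below have degree at
most $\ell$ times a number depending on $p$ and $J$. We choose $Z_1$ so that
these degrees do not exceed $M=T/\tau$.

(i) Let $r=(I-Q)^{p+1}(I-Q')^q$ and $g=(I-r)b$. Write
$I-(I-Q)^{p+1}=\pi Q$ and $I-(I-Q')^q=\pi'Q'$, where $|\pi|\le2^{p+1}$ and
$|\pi'|\le2^q$. Then
\[
 g=\pi Qb+(I-Q)^{p+1}\pi'Q'b,
\]
and \eqref{eq:piQ} bounds the $\Y$-norm of each term by $2^{p+1}Z^{1/2}$. By
\eqref{eq:Q}, $|(I-Q)Q'|\le|(I-Q)\R|\,|\A Q'|\le2\cdot4^{-q}$. Therefore
\begin{equation}\label{eq:three}
 |(I-Q)(I-Q')^q|\le2+2^q\cdot2\cdot4^{-q}\le3 .
\end{equation}
By \eqref{eq:U} and \eqref{eq:three}, $r=r_1\T_Z^p=r_2\T_Z^{q}$ with polynomials
satisfying $|r_1|\le3\cdot4^p$ and $|r_2|\le C$. Since
$b-g=r\R^{p-1}e+r\R^pf$, the residual bound follows from \eqref{eq:basic}.

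(ii) Let $r=(I-Q^{p+1})^q$ and $g=(I-r)b=\pi Q^{p+1}b$, where $|\pi|\le2^q$.
Then $\A^ig=\pi(\A Q)^iQ^{p-i}Qb$, and \eqref{eq:piQ} gives the bounds on
$\|\A^ig\|_\Y$. By \eqref{eq:U}, $r=r_3\T_Z^q$ with $|r_3|\le C$. This bounds
$\|b-g\|_{-Z}$ through \eqref{eq:basic}, and it gives $\|rf\|\le C\B(Z)$.
Finally,
\[
 \A^pg-f=-rf+\pi\,[Q(I+\A/Z)]^{p+1}\,\A(I+\A/Z)^{-p-1}e .
\]
Here $|Q(I+\A/Z)|\le3$, and $\|\A(I+\A/Z)^{-p-1}e\|\le\N(Z)$ in both settings.
\end{proof}

The next lemma shows that a good truncation index exists at every scale.

\begin{lemma}\label{lem:compare}
Let $Z_1\le Z\le1/\tau$, and let $\Err>0$ satisfy $\Err\ge\B(Z)+\N(Z)$. Put
$C_*=4^{J+2p+2}$. Then there is an index $N$ with
\[
 \Theta_N\le C_*Z,\qquad \lambda_k\le C\Err^2Z^{-2p-1}\quad(k>N),\qquad
 \|f_N-f\|\le C\Err .
\]
\end{lemma}
\begin{proof}
Take $g$ from Lemma~\ref{lem:filter}(ii), and let $\eta=C\Err Z^{-p-1/2}$ be the
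resulting bound on $\|b-g\|_{-Z}$. Let $N$ be the number of eigenvalues
$\lambda_k\ge4c_0\eta^2$. The first assertion follows from
Lemma~\ref{lem:freq}, and the second holds by the choice of $N$. Put
$\W=\operatorname{span}\{\psi_k:k>N\}$. For $h\in\Y$ write $h^\perp=h-P_Nh$, so
that
\begin{equation}\label{eq:perp}
 \|h^\perp\|\le C\eta\|h\|_\Y .
\end{equation}

\emph{Step 1: coupling between retained and discarded modes.} We claim that
\begin{equation}\label{eq:couple}
 \lambda_k|a(\psi_k,v)|\le C\eta\,|b_k|\,\|v\|_Z\qquad(k\le N,\ v\in\W).
\end{equation}
In setting (A) we have
$(\sum_{j>N}b_j^2)^{1/2}\le\|b-g\|+\|g^\perp\|\le C\eta Z^{1/2}$, and
\eqref{eq:couple} follows from \eqref{eq:entry}.

In setting (B), write $w=(b-g)+(g+\bar u)$. Since $\|g+\bar u\|_\Y\le CZ^{1/2}$,
\eqref{eq:perp} gives
\begin{equation}\label{eq:w}
 |\langle w,v\rangle|\le C\eta\|v\|_Z\qquad(v\in\W).
\end{equation}
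Choose an orthonormal basis $(\chi_i)$ of $\W$ in which $a$ is diagonal, with
entries $\omega_i>0$. Put $z_i=(Z+\omega_i)^{1/2}$ and
$w_i=\langle w,\chi_i\rangle$. Then \eqref{eq:w} says that
$\sum_iw_i^2/z_i^2\le C\eta^2$. The space $\W$ is invariant under $G$. With
$G_{ij}=(G\chi_j,\chi_i)$, the identity \eqref{eq:lyap} becomes
\[
 (\omega_i+\omega_j)G_{ij}=w_iw_j-D(\chi_i,\chi_j).
\]
As $G_{ii}\ge0$, we get $D(\chi_i,\chi_i)\le w_i^2$, and so
$|D(\chi_i,\chi_j)|\le|w_iw_j|$. It follows that
\begin{equation}\label{eq:D}
 D(v,v)\le C\eta^2\|v\|_Z^2\quad(v\in\W),\qquad
 |G_{ij}|\le\frac{2|w_iw_j|}{\omega_i+\omega_j}.
\end{equation}
The norm of $G$ on $(\W,\|\cdot\|_Z)$ is the spectral norm of the matrix
$(z_iG_{ij}/z_j)$. We have
\[
 \Big|\frac{z_i}{z_j}G_{ij}-G_{ij}\Big|
 =\frac{|\omega_i-\omega_j|}{z_j(z_i+z_j)}\,|G_{ij}|\le\frac{2|w_iw_j|}{z_iz_j}.
\]
The matrix on the right has Frobenius norm at most $C\eta^2$, and $(G_{ij})$ has
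spectral norm at most $4c_0\eta^2$. Hence
\begin{equation}\label{eq:GZ}
 \|Gv\|_Z\le C\eta^2\|v\|_Z\qquad(v\in\W).
\end{equation}
For $k\le N$ and $v\in\W$, \eqref{eq:lyap} reads
\[
 \lambda_ka(\psi_k,v)=\langle w,\psi_k\rangle\langle w,v\rangle-D(\psi_k,v)-a(Gv,\psi_k).
\]
By \eqref{eq:diag}, each of $|\langle w,\psi_k\rangle|$,
$D(\psi_k,\psi_k)^{1/2}$ and $\eta\|\psi_k\|_V$ is at most $C|b_k|$. Bounding
the three terms by \eqref{eq:w}, \eqref{eq:D} and \eqref{eq:GZ} proves
\eqref{eq:couple}.

\emph{Step 2: projection errors in the energy norm.} Let $h=\A^ig$ with
$0\le i<p$. By \eqref{eq:couple} and the Cauchy--Schwarz inequality,
\[
 |a(P_Nh,h^\perp)|\le C\eta\|h^\perp\|_Z\sum_{k\le N}\frac{|(h,\psi_k)|\,|b_k|}{\lambda_k}
 \le C\eta\|h^\perp\|_Z\|h\|_\Y\Theta_N^{1/2}\le C\eta Z^{i+1}\|h^\perp\|_Z .
\]
Together with \eqref{eq:perp}, this gives
\[
 \|h^\perp\|_Z^2=Z\|h^\perp\|^2+((\A h)^\perp,h^\perp)-a(P_Nh,h^\perp)
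 \le C\eta^2Z^{2i+2}+C\eta Z^{i+1}\|h^\perp\|_Z .
\]
Thus $\|h^\perp\|_Z\le C\eta Z^{i+1}$. For $v\in V_N$ we have
$(\A_NP_Nh-P_N\A h,v)=-a(h^\perp,v)$. By \eqref{eq:inverse},
\begin{equation}\label{eq:comm}
 \|\A_NP_N\A^ig-P_N\A^{i+1}g\|\le C\eta Z^{i+3/2}.
\end{equation}

\emph{Step 3: the reconstruction error.} Let
$\Delta_i=\|\A_N^iP_Nb-P_N\A^ig\|$. By \eqref{eq:inverse},
$\Delta_0\le C\eta Z^{1/2}$. By \eqref{eq:inverse} and \eqref{eq:comm},
$\Delta_{i+1}\le CZ\Delta_i+C\eta Z^{i+3/2}$. Hence
$\Delta_p\le C\eta Z^{p+1/2}$, and
\[
 \|f_N-f\|\le\Delta_p+\|(\A^pg)^\perp\|+\|\A^pg-f\|\le C\Err. \qedhere
\]
\end{proof}

It remains to select the index from the data. Suppose that the propagated noise
is expected to obey $\N(Z)\le\delta Z^\alpha$, where $\delta>0$ and
$0<\alpha\le p+\frac12$. For instance, $\|e\|\le\delta$ corresponds to
$\alpha=1$. We define
\begin{equation}\label{eq:rule}
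 \hN=\max\big\{k:\ \lambda_k\Theta_k^{\gamma}>\kappa\delta^2
 \ \text{ and }\ \Theta_k\le1/\tau\big\},\qquad\gamma=2p+1-2\alpha\ge0,
\end{equation}
with $\hN=0$ if there is no such $k$. Here $\kappa$ is any fixed number with
$\kappa\ge4^{2p+3+(p+4)\gamma}c_0$. The rule uses neither $J$ nor any
information about $f$. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider setting (A) or (B), and let $J\ge1$. There are constants
$Z_0=Z_0(p,J,T)\ge1$ and $C=C(p,J,K,\mu_1,T,\alpha,\kappa)$ with the following
property. If $Z_0\le Z\le1/\tau$ and $\N(Y)\le\delta Y^\alpha$ for all
$Y\in(Z,1/\tau]$, then
\begin{equation}\label{eq:main}
 \|f_\hN-f\|\le C\big(\B(Z)+\N(Z)+\delta Z^\alpha\big).
\end{equation}
In particular, if $\tau\le1/Z_0$ and $\N(Y)\le\delta Y^\alpha$ for all $Y\ge1$,
then
\begin{equation}\label{eq:oracle}
 \|f_\hN-f\|\le C\min_{Z_0\le Z\le1/\tau}\Big(\|(I+Z\R)^{-J}f\|+\delta Z^\alpha\Big).
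\end{equation}
\end{theorem}
\begin{proof}
Put $Z_0=C_*Z_1$. If $\B(Z)>\delta Z^\alpha$, replace $Z$ by
$\min\{1/\tau,(\B(Z)/\delta)^{1/\alpha}\}$. This preserves the hypotheses and at
most triples the right-hand side of \eqref{eq:main}. We may therefore assume
that $Z=1/\tau$ or $\B(Z)\le\delta Z^\alpha$. Let
$\Err=\B(Z)+\N(Z)+\delta Z^\alpha$.

We first show that
\begin{equation}\label{eq:stop}
 \Theta_\hN\le CZ .
\end{equation}
This is clear if $Z=1/\tau$ or $\hN=0$. Otherwise put
$Y=4^{-p-4}\Theta_\hN\le1/\tau$, and suppose that $Y\ge\Lambda Z$ with
$\Lambda>1$. Then $\B(Y)\le\B(Z)\le\Lambda^{-\alpha}\delta Y^\alpha$. If
$\Lambda$ is a large enough constant, Lemma~\ref{lem:filter}(i) at the scale $Y$
provides $g$ with
\[
 2\|g\|_\Y+Y^{1/2}<\Theta_\hN^{1/2},\qquad
 \|b-g\|_{-Y}\le\eta:=4^{p+1}\delta Y^{-\gamma/2}.
\]
Lemma~\ref{lem:freq} forces $\lambda_\hN<4c_0\eta^2$. This implies
$\lambda_\hN\Theta_\hN^\gamma<\kappa\delta^2$, contrary to \eqref{eq:rule}.
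So \eqref{eq:stop} holds.

Next we apply Lemma~\ref{lem:compare} at the scale $Z/C_*$. By
\eqref{eq:doubling} and the monotonicity of $\N$, it yields an index $N$ with
\[
 \Theta_N\le Z\le1/\tau,\qquad\lambda_k\le C\Err^2Z^{-2p-1}\quad(k>N),\qquad
 \|f_N-f\|\le C\Err .
\]
If $\hN\ge N$, then $\sum_{N<k\le\hN}b_k^2\le C\Err^2Z^{-2p-1}\Theta_\hN$.
Lemma~\ref{lem:incr} and \eqref{eq:stop} give $\|f_\hN-f_N\|\le C\Err$.

If $\hN<N$, then $\lambda_k\le\kappa\delta^2\Theta_k^{-\gamma}$ for
$\hN<k\le N$. Split these indices into the consecutive blocks
$I_l=\{k:2^{-l-1}Z<\Theta_k\le2^{-l}Z\}$, $l\ge0$. For a nonempty block,
\[
 \sum_{k\in I_l}b_k^2\le\max_{k\in I_l}\lambda_k\cdot2^{-l}Z
 \le C\delta^2(2^{-l}Z)^{1-\gamma}.
\]
We apply Lemma~\ref{lem:incr} to each block. Since $p+(1-\gamma)/2=\alpha>0$,
\[
 \|f_N-f_\hN\|\le C\delta\sum_{l\ge0}(2^{-l}Z)^{\alpha}\le C\Err. \qedhere
\]
\end{proof}

By \eqref{eq:oracle}, $f_\hN\to f$ for every $f\in X$ as $\delta\to0$ and
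$\tau\to0$. No relation between $\delta$ and $\tau$ is needed, so the stability
is not an effect of numerical damping.

Theorem~\ref{thm:main} holds for each realization of the noise. The dependence
between the basis and random noise therefore causes no further difficulty.

\begin{theorem}\label{thm:gauss}
Let $a$ be symmetric, and let $\A\phi_j=\mu_j\phi_j$ for an orthonormal basis
$(\phi_j)$ of $X$. Let $e=\varepsilon\sum_j\mu_j^{-\vartheta}\xi_j\phi_j$, where
the $\xi_j$ are independent standard Gaussian variables and
$\vartheta\in\{0,\frac12\}$. Suppose that $1-\vartheta<\alpha\le p+\frac12$,
$t\ge1$ and
\begin{equation}\label{eq:trace}
 \sum_j\mu_j^{2-2\vartheta}(1+\mu_j/Z)^{-2p-1}\le tZ^{2\alpha}\qquad(Z\ge1).
\end{equation}
Use \eqref{eq:rule} with $\delta^2=4^{1+\alpha}t\varepsilon^2$. Then, for every
$f\in X$, $J\ge1$ and $\tau\le1/Z_0$,
\[
 \Ex\|f_\hN-f\|^2\le C\min_{Z_0\le Z\le1/\tau}
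 \Big(\|(I+Z\R)^{-J}f\|^2+t\varepsilon^2Z^{2\alpha}\Big),
\]
where $C$ depends on the same quantities as in Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
By \eqref{eq:trace} with $Z=1$, setting (B) applies almost surely. We have
$\N(Y)^2=\varepsilon^2Y^{2-2\vartheta}\sum_jv_j\xi_j^2$ with $0\le v_j\le1$. For
$Y\ge1$, $\sum_jv_j\le S:=tY^{2(\alpha-1+\vartheta)}$. Since
$\Ex\exp(v_j\xi_j^2/4)\le\exp(v_j/2)$, Markov's inequality gives
\[
 \mathbb P\big(\N(Y)^2>4t\varepsilon^2Y^{2\alpha}\big)\le\exp(-S/2).
\]
Let $\widetilde Z\ge1$ be the least power of two such that this event fails for
all powers of two $Y\ge\widetilde Z$. A union bound shows that
$\Ex\widetilde Z^{2\alpha}\le C$. By monotonicity, $\N(Y)\le\delta Y^\alpha$ for
all $Y\ge\widetilde Z$. Given $Z\in[Z_0,1/\tau]$, apply \eqref{eq:main} at the
scale $\min\{1/\tau,\max\{Z,\widetilde Z\}\}$. The monotonicity of $\B$ and $\N$
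yields
\[
 \|f_\hN-f\|\le C\big(\B(Z)+\delta\max\{Z,\widetilde Z\}^\alpha\big).
\]
Squaring and taking expectations finishes the proof.
\end{proof}

\begin{remark}
Known decay estimates show that the selected space is small when $a$ is
symmetric. In that case $((y_i,y_j))_{i,j=1}^M$ is a positive semidefinite
Hankel matrix. By \cite{BT}, its $k$th eigenvalue is at most
$C\exp(-ck/\log(2M))$ times the first, with absolute constants. Adding the
states increases $G$ by a factor of at most $1+T^2$ as a quadratic form. Since
$\lambda_\hN>\kappa\delta^2\tau^\gamma$ when $\hN\ge1$, we get
$\hN\le C\log(2M)\log(2+\lambda_1\delta^{-2}\tau^{-\gamma})$.
\end{remark}

\section{Application of the Penalty-Free POD Method}\label{sec:appl}

We now turn to the two classes of problems considered in \cite{WXZZ}. From here
on, constants may also depend on the smoothness $s$, on the constants in the
truncation rules, and on the constants in the eigenvalue bounds.

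\subsection{Elliptic Inverse Source Problems}

Let $\Omega\subset\mathbb R^d$ be bounded and open, $X=L^2(\Omega)$,
$V=H_0^1(\Omega)$, and
\[
 a(u,v)=\int_\Omega\big(\mathsf A\nabla u\cdot\nabla v
 +(\mathsf b\cdot\nabla u)\,v+\mathsf c\,uv\big)\,\mathrm dx .
\]
Assumption~\ref{ass} holds if the coefficients are bounded and measurable,
$\mathsf A$ is uniformly elliptic, $\operatorname{div}\mathsf b=0$ and
$\mathsf c\ge0$. Conforming finite element spaces inherit it with the same $K$
and $\mu_1$. The following theorem uses only Assumption~\ref{ass}, so its
constants do not depend on the mesh.

Besides \eqref{eq:rule}, we consider the discrepancy principle for the reduced
model,
\[
 N_{\rm dp}=\min\{N\ge0:\|m-P_Nm\|\le\kappa_{\rm dp}\delta\}.
\]
Here $\kappa_{\rm dp}>L$, where $L=1$ if $a$ is symmetric and $L=3$ otherwise.

\begin{theorem}\label{thm:elliptic}
Let $p=\alpha=1$, $\|e\|\le\delta$ and $f=\R^sf^\circ$, where $s>0$ and
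$\|f^\circ\|\le\rho$. There is $c>0$ such that, if $\delta\le c\rho$ and
$\tau\le c(\delta/\rho)^{1/(s+1)}$, the index $N_{\rm dp}$ exists and
\[
 \|f_\hN-f\|+\|f_{N_{\rm dp}}-f\|\le C\rho^{\frac1{s+1}}\delta^{\frac s{s+1}} .
\]
\end{theorem}
\begin{proof}
We use setting (A) with $J=\lceil s\rceil$ and $Z=(\rho/\delta)^{1/(s+1)}$. For
small $c$, all scales below lie in $[Z_0,1/\tau]$. The bound for $\hN$ follows
from \eqref{eq:oracle} and \eqref{eq:source}.

Take $Q,Q'$ and $q$ from the proof of Lemma~\ref{lem:filter} at the scale
$Y=\Lambda Z$. Put $r=(I-Q)(I-Q')^q$ and $g=(I-r)m\in\Y$. As in that proof,
$\|g\|_\Y\le3Y^{1/2}$ and $\|r\R f\|\le C\B(Y)/Y\le C\Lambda^{-s-1}\delta$.
Moreover $\|r\|\le L$, by \eqref{eq:three} in general and by
$0\le Q,Q'\le I$ in the symmetric case. Fix $\Lambda\ge1$ so large that
$\|m-g\|\le\frac12(L+\kappa_{\rm dp})\delta$. Then $N'=N_{\rm dp}$ exists. If
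$N'\ge1$, then
\[
 \kappa_{\rm dp}\delta<\|m-P_{N'-1}m\|\le\|m-g\|+\lambda_{N'}^{1/2}\|g\|_\Y ,
\]
so $\lambda_{N'}\ge\delta^2/(CZ)$. Hence
$\Theta_{N'}^{1/2}\le\|g\|_\Y+\lambda_{N'}^{-1/2}\|m-g\|\le CZ^{1/2}$.

Let $N$ be the index from Lemma~\ref{lem:compare} at the scale $Z$, with
$\Err=CZ\delta$. If $N'\ge N$, then
$\sum_{N<k\le N'}b_k^2\le C\delta^2Z^{-1}\Theta_{N'}\le C\delta^2$. If $N'<N$,
then $\sum_{N'<k\le N}b_k^2\le\kappa_{\rm dp}^2\delta^2$. In both cases
Lemma~\ref{lem:incr} gives $\|f_{N'}-f_N\|\le CZ\delta$, which proves the claim.
\end{proof}

No method achieves a better order in general, even for self-adjoint $\R$\cite[Section 3.2]{EHN}. In contrast to Tikhonov regularization, there is no
upper limit on $s$.

\subsection{Fredholm Integral Equations of the First Kind}

Let $\K:X\to\widetilde X$ be any bounded injective operator between Hilbert
spaces, for example an injective integral operator with a square integrable
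kernel. No symmetry or positivity is assumed. Given
$\widetilde m=\K f+\widetilde e$, we apply the method with
\[
 \R=\K^*\K,\qquad m=\K^*\widetilde m,\qquad\mu_1=\|\K\|^{-2}.
\]
Each time step is then the linear system $(\R+\tau I)u_i=\R(u_{i-1}+\tau b)$.

\begin{theorem}\label{thm:fredholm}
Let $p\ge1$.
\begin{itemize}
\item[(i)] If $\|\widetilde e\|\le\delta$, use \eqref{eq:rule} with
$\alpha=\frac12$. Then, for all $f\in X$, $J\ge1$ and $\tau\le1/Z_0$,
\[
 \|f_\hN-f\|\le C\min_{\tau\le\lambda\le1/Z_0}
 \Big(\|\lambda^J(\K^*\K+\lambda I)^{-J}f\|+\frac{\delta}{\sqrt\lambda}\Big).
\]
\item[(ii)] Let $\K$ be compact, with singular values of order $j^{-\nu}$ for
some $\nu>1/(4p)$. Let $\widetilde e$ be Gaussian white noise of level
$\varepsilon$. Use the rule of Theorem~\ref{thm:gauss} with
$\alpha=\frac12+\frac1{4\nu}$ and a constant $t$ that satisfies
\eqref{eq:trace}. If $f=\R^sf^\circ$ with $s>0$ and $\|f^\circ\|\le1$,
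$\varepsilon$ is small, and $\tau\le\varepsilon^{1/(s+\alpha)}$, then
\[
 \big(\Ex\|f_\hN-f\|^2\big)^{1/2}\le C\varepsilon^{\frac{4\nu s}{4\nu s+2\nu+1}} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
We use setting (B). In (i), the polar decomposition gives
$e=\K^*\widetilde e=\R^{1/2}e'$ with $\|e'\|\le\delta$. Hence
$\N(Z)\le\delta Z^{1/2}$, and \eqref{eq:oracle} applies with $\lambda=1/Z$.
In (ii), $e$ has the form required in Theorem~\ref{thm:gauss}, with
$\vartheta=\frac12$ and $\mu_j\asymp j^{2\nu}$. As $4p\nu>1$, the sum in
\eqref{eq:trace} is at most $CZ^{1+1/(2\nu)}$. Take $J\ge s$ and
$Z=\varepsilon^{-1/(s+\alpha)}$, and use \eqref{eq:source}.
\end{proof}

The bracket in (i) is, up to a constant, the standard error bound of $J$ times
iterated Tikhonov regularization. One POD estimator thus competes with all of
these methods at their best parameters. The rate in (ii) is minimax. Indeed, for
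singular values of order $j^{-\nu}$ and the ellipsoid
$\sum_jj^{2\beta}f_j^2\le1$, the minimax root mean square error is of order
\begin{equation}\label{eq:minimax}
 \varepsilon^{2\beta/(2\beta+2\nu+1)}.
\end{equation}
The lower bound involves only the first $O(\varepsilon^{-2/(2\beta+2\nu+1)})$
coordinates \cite{Cavalier}. In (ii) we have $\beta=2\nu s$.

\section{White Noise and the Critical Dimension}\label{sec:critical}

We return to \eqref{eq:model} and model independent errors at $n$ grid points.
Let $\dim X=n$, let $a$ be symmetric with orthonormal eigenvectors $\phi_j$ and
nondecreasing eigenvalues $\mu_j$, and suppose that
\begin{equation}\label{eq:weyl}
 C_1j^{2/d}\le\mu_j\le C_2j^{2/d}\quad(1\le j\le n),\qquad
 e=n^{-1/2}\sum_{j=1}^n\xi_j\phi_j .
\end{equation}
The $\xi_j$ are independent standard Gaussian variables, and $T,C_1,C_2$ do not
depend on $n$. This is unit-variance noise in the discrete $L^2$ norm, for a
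discretized second-order elliptic operator in dimension $d$.

Let $\mathcal F_s=\{\R^sf^\circ:\|f^\circ\|\le1\}$ with $s>0$. By
\eqref{eq:minimax} with $\nu=2/d$ and $\beta=2s/d$, the minimax rate on
$\mathcal F_s$ is $n^{-2s/(4s+4+d)}$. Define
\[
 \varrho_n=\begin{cases}
 n^{-\frac{2s}{4s+4+d}}, & d<4p-2,\\[2mm]
 (n^{-1}\log n)^{\frac{s}{2s+2p+1}}, & d=4p-2,\\[2mm]
 n^{-\frac{4p-2}{d}\cdot\frac{s}{2s+2p+1}}, & d>4p-2 .
 \end{cases}
\]
This has the order of the minimax rate in the first case and is slower in the
other two.

For $d<4p-2$, condition \eqref{eq:trace} holds with $\vartheta=0$,
$\alpha=1+d/4$ and a constant $t$ independent of $n$. For $d\ge4p-2$, it holds
with $\alpha=p+\frac12$ and $t=\max\{1,\sum_j\mu_j^{1-2p}\}$. Let $\hN$ be the
corresponding index from Theorem~\ref{thm:gauss}. It does not use $s$.

\begin{theorem}\label{thm:critical}
Assume \eqref{eq:weyl} and $\tau\le\varrho_n^{1/s}$. The latter holds for every
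$s>0$ if $\tau\le n^{-1/2}$ and $n\ge3$.
\begin{itemize}
\item[(i)] For all large $n$,
$\ \sup_{f\in\mathcal F_s}\Ex\|f_\hN-f\|^2\le C\varrho_n^2$.
\item[(ii)] If $d\ge4p-2$, there are $c>0$ and sources $f\in\mathcal F_s$,
depending on $n$, such that
\[
 \mathbb P\Big(\min_{0\le N\le\dim\Y}\|f_N-f\|\ge c\varrho_n\Big)\to1
 \qquad(n\to\infty).
\]
\end{itemize}
For these time steps, the reconstruction \eqref{eq:fN} can therefore attain the
minimax rate if and only if $d<4p-2$.
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:gauss} with $J\ge s$ and
$Z=\varrho_n^{-1/s}$, together with \eqref{eq:source}. We prove (ii).

\emph{Step 1: the source.} Put $\beta=(4p-2)/d\le1$, so that
$\mu_j^{1-2p}\asymp j^{-\beta}$, and let $\sigma=n^{-1}\sum_j\mu_j^{1-2p}$. Then
$\sigma\asymp n^{-\beta}$ for $\beta<1$ and $\sigma\asymp n^{-1}\log n$ for
$\beta=1$. In both cases $n\sigma\to\infty$ and
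$\varrho_n\asymp\sigma^{s/(2s+2p+1)}$.

Let $i$ be the largest index with $\mu_i\le\varrho_n^{-1/s}$, and put $Y=\mu_i$.
Then
\[
 Y\asymp\varrho_n^{-1/s},\qquad\tau Y\le1,\qquad i\le Cn^{\theta}
 \quad\text{with }\theta=\frac{2p-1}{2s+2p+1}<1.
\]
Let $l=\lceil n^{(1+\theta)/2}\rceil$, so that $\mu_l/Y\to\infty$. We take
\[
 f=(\zeta\sigma)^{1/2}\,Y^{p+1/2}\phi_i ,
\]
where $\zeta\in(0,1]$ is a small constant to be fixed at the end. The constants
$c,C$ below do not depend on $\zeta$. We have
$\|f\|\asymp\zeta^{1/2}\varrho_n$, and $f\in\mathcal F_s$ for small $\zeta$.

Superscripts denote coordinates in the basis $(\phi_j)$. Put
$\varsigma_j=(b^j)^2/\mu_j$, which equals $n^{-1}\mu_j^{1-2p}\xi_j^2$ for
$j\ne i$. Any partial sum of the variables $n^{-1}\mu_j^{1-2p}\xi_j^2$ has
variance at most $C\sigma/n=o(\sigma^2)$. Also
$\sum_{l\le j\le n}j^{-\beta}\ge c\sum_{j\le n}j^{-\beta}$. By Chebyshev's
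inequality, with probability tending to one,
\begin{equation}\label{eq:event}
 \varsigma_i\ge\tfrac12\zeta\sigma,\qquad
 \sum_{j\ge l}\varsigma_j\ge c\sigma,\qquad
 \|\R^{1/2}b\|^2=\sum_j\varsigma_j\le3\sigma .
\end{equation}

\emph{Step 2: the correlation matrix.} Its entries are
$G^{jk}=b^jb^k\Gamma_{jk}$. The difference quotients contribute
\[
 \frac{1-[(1+\tau\mu_j)(1+\tau\mu_k)]^{-M}}{\mu_j+\mu_k+\tau\mu_j\mu_k}
\]
to $\Gamma_{jk}$, and the numerator is at least $1-(1+T\mu_1)^{-2}$. The states
contribute a number in $[0,T/(\mu_j\mu_k)]$. Hence
\begin{equation}\label{eq:Gamma}
 \Gamma_{jk}\asymp\frac1{\mu_j+\mu_k+\tau\mu_j\mu_k}.
\end{equation}
In particular $\lambda_1\ge G^{ii}\ge c\zeta\sigma$ on the event
\eqref{eq:event}. The block $G_<=(G^{jk})_{j,k<i}$ satisfies
\[
 \Ex\|G_<\|_F^2\le\frac{C}{n^2}\sum_{j\le k<i}(jk)^{-\beta}\Big(\frac jk\Big)^{2/d}
 \le\frac{C}{n^2}\sum_{k<i}k^{1-2\beta}=o(\sigma^2).
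\]
Write $\psi=\psi_1$. Since $G\ge\lambda_1\psi\otimes\psi$, with probability
tending to one we have
\begin{equation}\label{eq:low}
 \sum_{j<i}(\psi^j)^2\le\|G_<\|/\lambda_1\le\tfrac12 .
\end{equation}
From now on we assume \eqref{eq:event} and \eqref{eq:low}.

\emph{Step 3: the first data coefficient is too large.} Almost surely all $b^j$
are nonzero. After changing the signs of the $\phi_j$ we may take $b^j>0$. Then
$G$ has positive entries, and by Perron's theorem we may take $\psi^j>0$. Put
\[
 F_j=\frac{\mu_j\psi^j}{b^j}=\frac1{\lambda_1}\sum_k\mu_j\Gamma_{jk}\,b^k\psi^k .
\]
The function $\mu\mapsto\mu/(\mu+\mu_k+\tau\mu\mu_k)$ is increasing. So
\eqref{eq:Gamma} gives $F_j\le CF_{j'}$ for $j\le j'$. The coefficient
$b_1=(b,\psi)$ equals $\sum_jF_j\varsigma_j$. By \eqref{eq:event}, it follows
that $F_j\le Cb_1/\sigma$ for all $j\le l$. Therefore
\[
 \sum_{i\le j\le l}(\psi^j)^2=\sum_{i\le j\le l}\frac{F_j^2\varsigma_j}{\mu_j}
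 \le\frac{Cb_1^2}{\sigma Y}.
\]
For the remaining coordinates, \eqref{eq:diag} gives, for large $n$,
\[
 \sum_{j>l}(\psi^j)^2\le\frac{\|\psi\|_V^2}{\mu_l}
 \le\frac{Cb_1^2}{\zeta\sigma\mu_l}\le\frac{b_1^2}{\sigma Y}.
\]
Since $\|\psi\|=1$, these two bounds and \eqref{eq:low} imply
$b_1^2\ge c\sigma Y$.

\emph{Step 4: all truncations fail.} Let $N\ge1$ and $x=P_Nb$. Then
$\|x\|^2\ge b_1^2\ge c\sigma Y$ and
$\|x\|^2=(b,x)\le(3\sigma)^{1/2}\|x\|_V$. Hence
\[
 \frac{(\A_Nx,x)}{\|x\|^2}\ge\frac{\|x\|^2}{3\sigma}\ge cY .
\]
Jensen's inequality for the spectral measure of $\A_N$ now yields
\[
 \|f_N\|=\|\A_N^px\|\ge(cY)^p\|x\|\ge c\,\sigma^{1/2}Y^{p+1/2}=c\,\zeta^{-1/2}\|f\| .
\]
Fix $\zeta$ so small that the right-hand side is at least $2\|f\|$. Then
$\|f_N-f\|\ge\|f\|$ for all $N\ge1$, and the same holds for $f_0=0$.
\end{proof}

Table~\ref{tab} lists the rates in the physical dimensions. The choice $p=2$
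requires one additional solve with $\A$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
$d$ & forcing $m$ ($p=1$) & forcing $\R m$ ($p=2$), equal to the minimax rate\\ \hline
1 & $n^{-2s/(4s+5)}$ & $n^{-2s/(4s+5)}$\\
2 & $(n^{-1}\log n)^{s/(2s+3)}$ & $n^{-s/(2s+3)}$\\
3 & $n^{-2s/(6s+9)}$ & $n^{-2s/(4s+7)}$
\end{tabular}
\caption{Worst-case error of the penalty-free method on $\mathcal F_s$ under the
assumptions of Theorem~\ref{thm:critical}.}\label{tab}
\end{table}

\section{Conclusion and Extensions}\label{sec:concl}

We have shown that a POD basis computed from the noisy measurement regularizes
the equation for which it was built. The quantities $\Theta_N$ control the
reduced stiffness matrix and lead to a truncation rule with an oracle
inequality. The authors of \cite{WXZZ} point out that a common space for the
state and the source may be restrictive. In the cases where we prove optimal
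rates, separate spaces could improve only the constants. For white noise there
is a real obstruction from dimension $4p-2$ on, and smoothing the forcing
removes it.

The results have several limitations. The noise level must be known, and the
time step must resolve the optimal scale. Our proofs need the difference
quotients, and they concern the Galerkin reduced operator rather than least
squares with the full operator. Rough noise is treated only for symmetric forms.
The lower bound applies to the penalty-free method and does not exclude better
rates with an added penalty. Finally, the admissible value of $\kappa$ in
\eqref{eq:rule} has not been optimized, and we report no numerical experiments.
A practical calibration of $\kappa$ and a theory for state snapshots alone
remain open.

\end{document}
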